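\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{Exponential tails don't suffice to certify robust estimates.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust estimate needs an error bar.
In high dimensions, efficient algorithms obtain short error bars from sum-of-squares certificates that the data have bounded moments.
Such certificates exist for all subgaussian and all log-concave distributions, and it has been open whether they exist for the sub-exponential distributions, which include both.
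We show that they do not.
There are sub-exponential distributions for which no constant-degree certificate gives a dimension-free bound on even the fourth moment, and this stays true after a third of the distribution is altered.
Under the Exponential Time Hypothesis, other kinds of certificate fail as well.
At corruption level $\beta$, no polynomial-time estimator whose error bars are valid for all bounded-covariance data can report error $\beta^{1/2+\epsilon}$ on all sub-exponential data, although error $O(\beta\log(1/\beta))$ can be reported inefficiently.
The proofs solve a puzzle about two suspects and then stack its solution at widely separated scales.
\end{abstract}

\section{Motivation}

In Huber's model~\cite{Hub64}, samples come from $(1-\alpha)P+\alpha P'$, where $P$ is the genuine distribution and $P'$ is arbitrary.
A typical robust estimator takes a bound $\beta\ge\alpha$ and guarantees error $f(\beta)$.
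Jain, Orlitsky, and Ravindrakumar~\cite{JOR22} showed that the bound is dispensable.
As in Lepski's method~\cite{Lep90}, one tries several values of $\beta$ and intersects the balls of radius $f(\beta)$ around the resulting estimates.

This requires the radii.
They depend on the tails of $P$, which are seldom better known than $\alpha$.
In their random-graph example, the authors of~\cite{JOR22} therefore first bound $f$ from the data.
We ask when an efficient algorithm can do the same for the most basic problem, estimating the mean of a distribution on $\RR^d$ with unknown covariance.

Bounded covariance yields radius $O(\sqrt\beta)$, and can be checked by computing an eigenvalue.
Bounded fourth moments in all directions yield $O(\beta^{3/4})$, and higher moments bring the exponent toward $1$.
The known efficient way to check and use these moments is a sum-of-squares certificate~\cite{HL18,KSS18}.
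A random vector $X$ with mean $\mu$ has a \emph{degree-$K$ certificate for the bound $R$} if
\[
R-\E\ip{v}{X-\mu}^4=\sigma(v)\qquad\text{for all unit vectors }v,
\]
where $\sigma$ is a sum of squares of polynomials of degree at most $K/2$.
Semidefinite programming finds such certificates in time $d^{O(K)}$.
They also underlie algorithms for robust regression, covariance estimation, and clustering.
A constant certified bound on any higher even moment implies one on the fourth, so this is the least one can ask.

Which distributions have certificates has thus become a central question.
Call $X$ \emph{sub-exponential with range $\Lambda$} if
\begin{equation}\label{eq:mgf}
\E\, e^{\ip{v}{X-\mu}}\le e^{3\|v\|^2}\qquad\text{whenever }\|v\|\le\Lambda .
\end{equation}
Up to scaling, $\Lambda=1$ is the usual definition of \emph{sub-exponential}, and $\Lambda=\infty$ that of \emph{subgaussian}.
Kothari, Steinhardt, and Steurer~\cite{KSS18} gave dimension-free certificates under a Poincar\'e inequality.
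Diakonikolas, Hopkins, Pensia, and Tiegel~\cite{DHPT25} gave them for every subgaussian distribution, and Storozhenko~\cite{Sto26} for every isotropic log-concave one.
Up to scaling, all these distributions are sub-exponential, and the general sub-exponential case was left open.

We settle it in the negative, with two theorems.

Theorem~\ref{thm:sos} is unconditional.
It gives sub-exponential distributions whose degree-$K$ certificates cannot prove a bound below $(\log d)^{\Omega(1/\log K)}$, up to a constant factor.
The same holds for every distribution within total-variation distance $1/3$ of them, so discarding or moving inconvenient samples does not help.

Theorem~\ref{thm:eth} covers all efficient algorithms.
Under the Exponential Time Hypothesis (ETH), none can tell sub-exponential data from data whose fourth moment exceeds a given constant, however large.
Nor can any report a valid radius of $\beta^{1/2+\epsilon}$ on all sub-exponential data.
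For efficiently computed error bars, exponential tails give the same exponent as a mere covariance bound.

Both theorems hold with range $\Lambda=e^{\sqrt{\log d}}$.
The subgaussian theorem of~\cite{DHPT25} therefore depends on extremely remote parts of the tail.

The closest earlier results control only a fixed number of moments.
Barak et al.~\cite{BBHKSZ12} proved ETH-hardness of approximating the largest fourth moment, and Harrow, Natarajan, and Wu~\cite{HNW19} proved sum-of-squares lower bounds for that problem.
Hopkins and Li~\cite{HL19} derived hardness of certifying moments and robustness from the Small-Set Expansion Hypothesis.
See~\cite{HT26} for recent approximation algorithms, and~\cite{DGKL26} for the cost of adapting confidence sets to an unknown corruption level.

Like~\cite{BBHKSZ12,HNW19}, we start from two-prover tests for satisfiability~\cite{ABDFS09,CD10} and amplify their gap by tensor products.
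Ordinarily this destroys the tails, since a product of three Gaussians is already not sub-exponential.
The new idea is to take factors of very different sizes, so that a deviation in any factor is too costly for all the smaller ones together to exploit.
This calls for a test with a very small error probability.

Section~\ref{sec:alibi} presents that test as a puzzle, solves it, and builds the distribution.
Section~\ref{sec:app} derives the two theorems.
Section~\ref{sec:limitations} discusses what they leave open.
Throughout, logarithms are natural, $\|\cdot\|$ is the Euclidean norm of a vector, matrix, or tensor, and $\|\cdot\|_{\op}$ is the operator norm.

\section{Alibi}\label{sec:alibi}

Two suspects offer an alibi made of $m$ claims, a constant fraction of which must be false.
They are questioned separately and share no randomness.
Each may stay silent on most claims, but neither can be sure of staying silent on any particular set of them.
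How likely are they to avoid contradicting each other?

Formally, consider a system of $m$ constraints, each on at most three Boolean variables.
Let $A_i$ be the nonempty set of assignments to the variables of constraint $i$ that satisfy it, so $|A_i|\le8$.
The system is \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma m$ constraints.

A \emph{statement} is an element $y$ of $\Omega:=\prod_i(A_i\cup\{*\})$.
It \emph{answers} constraint $i$ if $y_i\ne*$.
Two statements \emph{agree} if no variable gets one value in an answer of the first and the opposite value in an answer of the second.
A random statement is \emph{$p$-forthcoming} if, for every set $S$ of constraints, it answers none of $S$ with probability at most $e^{-p|S|}$.

The puzzle is a relative of birthday repetition~\cite{AIM14}.
Its solution counts complete bipartite graphs, an idea used in~\cite{Man17}.

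\begin{Lemma}\label{lem:alibi}
Let $0<p,\gamma\le1$. For a $\gamma$-unsatisfiable system, two independent $p$-forthcoming statements agree with probability at most $e^{-p^2\gamma^2m/16}$.
\end{Lemma}
\begin{proof}
Let $\pi$ be this probability and $N:=\lceil3/(p\gamma)\rceil\le4/(p\gamma)$.
Draw $N$ independent statements from each suspect.
By two applications of Jensen's inequality, all $N^2$ cross pairs agree with probability at least $\pi^{N^2}$.

Suppose they do.
For each constraint that both suspects answer at least once, select one answer of the first suspect.
Two selected answers cannot conflict on a variable, because the second suspect assigns that variable a value that agrees with both.
Hence one assignment satisfies all these constraints.

It follows that there are disjoint sets $S,S'$ with $|S|+|S'|\ge\gamma m$ such that the first suspect never answers in $S$ and the second never answers in $S'$.
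There are at most $3^m$ such pairs, so
$\pi^{N^2}\le3^me^{-Np\gamma m}\le e^{-m}$.
\end{proof}

Next we express the puzzle in linear algebra, where a linear equation forces the suspects to be forthcoming.
Fix an integer $k\ge20$ with $m\ge30k^2$.
Let
\[
U_i:=\Big\{\psi\in\RR^{A_i\cup\{*\}}:\ \psi(*)=k\sum_{a\in A_i}\psi(a)\Big\},
\qquad
U:=\bigotimes_iU_i\subseteq\RR^\Omega,
\]
and let $\Pi$ be the orthogonal projection onto $U$.
Let $Y$ be the set of statements with at most $2m/k^2$ answers, let $D:=|Y|$, and let $L$ be the $Y\times Y$ submatrix of $\Pi$.
We identify vectors on $Y$ with vectors on $\Omega$ that vanish outside $Y$.
For a $Y\times Y$ matrix $v$, let $v^\circ$ be the result of zeroing its entries at disagreeing pairs, and define
\[
W(v):=Lv^\circ L .
\]

For $a\in\prod_iA_i$, let $\psi_a:=\bigotimes_i(ke_*+e_{a_i})/\sqrt{k^2+1}$, a unit vector in $U$.
Let $u_a$ be its restriction to $Y$, rescaled to unit length, and let $\ell_a:=Lu_a$.
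The rescaling does not depend on $a$, so $u_a(y)$ depends only on the $a_i$ that $y$ answers.
It vanishes unless all those answers match $a$.

The next lemma shows that $W$ nearly preserves a rank-one matrix if the system is satisfiable, and outputs only matrices of tiny operator norm if it is far from satisfiable.

\begin{Lemma}\label{lem:map}
Let $\tau:=3e^{-m/(6k^2)}$.
\begin{enumerate}
\item[(a)] $D\le e^{m/k}$ and $\|W(v)\|\le\|v\|$. The matrix of $W$ is rational and computable in time polynomial in $D$.
\item[(b)] If the system is $\gamma$-unsatisfiable, then $\|W(v)\|_{\op}^2\le\delta\|v\|^2$ for all $v$, where $\delta:=e^{-\gamma^2m/(6k)^4}$.
\item[(c)] The vectors $\ell_a$ are coordinate permutations of one another, $1-\tau\le\|\ell_a\|\le1$, and $\|\ell_a\|_\infty\le\tau$.
If $a$ consists of the restrictions of one satisfying assignment, then $W(u_au_a^{\top})=\ell_a\ell_a^{\top}$.
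\end{enumerate}
\end{Lemma}
\begin{proof}
(a) With $t=2m/k^2$ we have $D\le(8em/t)^t=(4ek^2)^{2m/k^2}\le e^{m/k}$, as $k\ge20$.
Neither zeroing entries nor multiplying by $L$ increases the norm.
Each entry of $L$ is a product of $m$ entries of the rational projections onto the $U_i$, and $k\le m\le D$.

(b) By Cauchy--Schwarz, every $\psi\in U_i$ has $\psi(*)^2\le8k^2\sum_{a\in A_i}\psi(a)^2$, and so
\[
\psi(*)^2\le\frac{8k^2}{8k^2+1}\|\psi\|^2\le e^{-1/(9k^2)}\|\psi\|^2 .
\]
Operator norms multiply under tensor products.
Hence for every unit $\psi\in U$, the distribution giving $y$ probability $\psi(y)^2$ is $1/(9k^2)$-forthcoming.

For unit $x,x'\in\RR^Y$, the vectors $\psi=\Pi x$ and $\psi'=\Pi x'$ lie in $U$, have norm at most $1$, and restrict on $Y$ to $Lx$ and $Lx'$.
By Cauchy--Schwarz and Lemma~\ref{lem:alibi},
\[
\big(x^{\top}W(v)x'\big)^2\le\|v\|^2\sum_{y,y'\text{ agree}}\psi(y)^2\psi'(y')^2\le\delta\|v\|^2 .
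\]

(c) Permuting the elements of each $A_i$ preserves $U$ and $Y$, hence commutes with $L$.
Such permutations take any $u_a$ to any other, which proves the first claim.

Under $\psi_a^2$ the number of answers is binomial with mean at most $m/k^2$.
By the Chernoff bound, the restriction $\bar\psi$ of $\psi_a$ to $Y$ satisfies $\|\bar\psi-\psi_a\|\le\tau/3$.
Consequently $\|u_a-\psi_a\|\le2\tau/3$.
Since $\ell_a-\bar\psi$ is the restriction of $\Pi(u_a-\psi_a)$, its norm is at most $2\tau/3$.
Also $\|\psi_a\|_\infty=(1+k^{-2})^{-m/2}\le\tau/3$.
These give the bounds on $\ell_a$.

Finally, if $a$ comes from one assignment, any two statements in the support of $u_a$ agree, so no entry of $u_au_a^{\top}$ is changed.
\end{proof}

We now stack $J$ such maps.
Level $j$ has its own system and its own parameter $k_j$, and hence its own $m_j,Y_j,D_j,W_j$, and $\tau_j$.
Let $\mathbf W:=W_1\otimes\cdots\otimes W_J$.
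It acts on tensors with one row index and one column index for each level, a space of dimension $\prod_jD_j^2$.

Draw independent uniform sign vectors $g_j\in\{\pm1\}^{Y_j}$, one for each row index.
Draw a single further one, $h\in\{\pm1\}^{Y_1\times\cdots\times Y_J}$, for all the column indices together.
Define
\begin{equation}\label{eq:X}
X_0:=\mathbf W^{\top}(g_1\otimes\cdots\otimes g_J\otimes h),
\qquad
X:=X_0+Bs,
\end{equation}
where $s$ is another independent sign vector and $BB^{\top}=I-\mathbf W^{\top}\mathbf W$.
Then $X$ is symmetric about $0$ and has covariance $I$.

It can also be sampled exactly, in time polynomial in its dimension.
Gaussian elimination writes $I-\mathbf W^{\top}\mathbf W$ as $\sum_l\lambda_lw_lw_l^{\top}$ with rational vectors $w_l$ and rational $\lambda_l\ge0$.
Writing each $\lambda_l$ as an integer over a square, and expanding that integer in binary, makes it a short sum of rational squares.
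This gives a rational $B$.

The main step is that when the scales are well separated, the $J$ row vectors together fatten the tail no more than one would.

\begin{Lemma}\label{lem:tails}
Let $\Lambda\ge1$. Suppose that for every $j$ we have $\|W_j(v)\|_{\op}^2\le\delta_j\|v\|^2$ for all $v$, and
\begin{equation}\label{eq:scales}
36J\Lambda^2\,\delta_j\prod_{l<j}D_l\le1 .
\end{equation}
Then $X$ is sub-exponential with range $\Lambda$.
\end{Lemma}
\begin{proof}
We first recall a standard bound.
If $M$ is positive semidefinite, $g$ is a sign vector, and $q\ge1$ is an integer, then
\begin{equation}\label{eq:quad}
\E(g^{\top}Mg)^q\le(\tr M+2q\|M\|_{\op})^q .
\end{equation}
Indeed, as a function of one coordinate $t$, the power has the form $(c_0+c_1t+c_2t^2)^q$ with $c_0,c_2\ge0$, so its even coefficients are nonnegative.
Replacing the signs by standard Gaussians, one at a time, can therefore only increase the expectation.
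For Gaussian $g$ and $Q=g^{\top}Mg$, integration by parts gives, for $q\ge2$,
\[
\E Q^q=\tr M\cdot\E Q^{q-1}+2(q-1)\E\big[Q^{q-2}g^{\top}M^2g\big]\le(\tr M+2q\|M\|_{\op})\,\E Q^{q-1},
\]
and~\eqref{eq:quad} follows by induction.

Let $T_j$ be the random linear map $v\mapsto g_j^{\top}W_j(v)$.
Consider a fixed tensor $v$ whose slices $v_e$ are $Y_j\times Y_j$ matrices, with $e$ ranging over all its other indices.
Then
\[
\|(T_j\otimes I)v\|^2=g_j^{\top}Mg_j,
\qquad
M=\sum_eW_j(v_e)W_j(v_e)^{\top},
\]
where $\tr M\le\|v\|^2$ and $\|M\|_{\op}\le\delta_j\|v\|^2$.
By~\eqref{eq:quad}, and since $\|g_j\|^2=D_j$, the $L^q$ norm of this variable is at most $\|v\|^2\min\{1+2q\delta_j,D_j\}$.
The $T_j$ are independent.
Applying the bound to them in turn, each time conditioning on the previous ones, we find that $Z:=\|(T_1\otimes\cdots\otimes T_J)v\|^2$ satisfies
\begin{equation}\label{eq:prod}
(\E Z^q)^{1/q}\le\|v\|^2\prod_j\min\{1+2q\delta_j,\,D_j\}.
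\end{equation}

If $2q\delta_j\le1/(2J)$ for all $j$, the product is at most $\sqrt e<2$.
Otherwise let $j$ be the last level with $2q\delta_j>1/(2J)$.
The later levels contribute at most $2$, level $j$ at most $6Jq\delta_j$, and the earlier levels at most $\prod_{l<j}D_l$.
By~\eqref{eq:scales}, in both cases the product is at most $\max\{2,\,q/(3\Lambda^2)\}$.

Given the $g_j$, the variable $\ip v{X_0}$ is a linear form in $h$ whose squared coefficients sum to $Z$.
Using $q!\ge(q/e)^q$, for $\|v\|\le\Lambda$ we obtain
\[
\E\,e^{\ip v{X_0}}\le\E\,e^{Z/2}
\le e^{\|v\|^2}+\sum_{q\ge1}\Big(\frac{\|v\|^2}{2\Lambda^2}\Big)^q
\le e^{\|v\|^2}+\|v\|^2\le e^{2\|v\|^2}.
\]
The independent term $Bs$ contributes a factor of at most $e^{\|v\|^2/2}$.
\end{proof}

When the systems are satisfiable, on the other hand, one direction sees all $J+1$ factors at full strength.

\begin{Lemma}\label{lem:heavy}
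At each level $j$ choose any $a\in\prod_iA_i$, and write $u_j,\ell_j$ for the corresponding $u_a,\ell_a$. The distribution of
\[
\Xi:=\ip h{\ell_1\otimes\cdots\otimes\ell_J}\prod_j\ip{g_j}{\ell_j}
\]
does not depend on these choices, and $\E\,\Xi^4\ge2^J$.
If every choice comes from a satisfying assignment, then $\ip v{X_0}=\Xi$ for the unit vector $v=\bigotimes_ju_ju_j^{\top}$.
\end{Lemma}
\begin{proof}
The first and last claims follow from Lemma~\ref{lem:map}(c).
The $J+1$ factors are independent, and the first has fourth moment at least $\prod_j\|\ell_j\|^4$.
Since $\tau_j\le3e^{-5}$,
\[
\|\ell_j\|^4\,\E\ip{g_j}{\ell_j}^4
=\|\ell_j\|^4\Big(3\|\ell_j\|^4-2\sum_y\ell_j(y)^4\Big)
\ge(1-\tau_j)^4\big(3(1-\tau_j)^4-2\tau_j^2\big)\ge2 .
\qedhere
\]
\end{proof}

\section{Robustness applications}\label{sec:app}

By Lemmas~\ref{lem:tails} and~\ref{lem:heavy}, certifying that $X$ has light tails amounts to refuting one of the systems.
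We begin with systems that sums of squares cannot refute.

We use the following theorem of Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08}.
There are an integer $C_0$ and a constant $c_0>0$ such that every sufficiently large multiple $m$ of $C_0$ admits a $1/3$-unsatisfiable system of $m$ parity constraints, each on three variables, with the following property.
There is a linear functional $\pE$ on the real functions of the assignment such that
\begin{equation}\label{eq:pe}
\pE\,1=1,\qquad
\pE f^2\ge0,\qquad
\pE\big[f\cdot\mathbf 1\{\text{constraint $i$ is violated}\}\big]=0
\end{equation}
for every $i$ and every polynomial $f$ of degree at most $c_0m$.

\begin{Theorem}\label{thm:sos}
There is a constant $c>0$ such that the following holds for all sufficiently large $d$ and all $4\le K\le(\log d)^{1/10}$.
Some symmetric distribution on $\RR^d$ with covariance $I$ is sub-exponential with range $e^{\sqrt{\log d}}$, and yet no distribution within total-variation distance $1/3$ of it has a degree-$K$ certificate for any bound
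\[
R<\tfrac1{20}(\log d)^{c/\log K}.
\]
\end{Theorem}
\begin{proof}
\emph{The scales.}
At every level use $k:=\max\{20,\lceil\sqrt{12K/c_0}\,\rceil\}$, and let $b:=36(6k)^4=O(K^2)$.
Let $J$ be the largest integer with $b^{J-1}\le(\log d)^{1/5}$.
Then $2^J\ge(\log d)^{c/\log K}$ for an absolute $c>0$.
Let $m_1$ be a multiple of $C_0$ between $(\log d)^{3/4}$ and twice that, and let level $j$ use the above system with $m_j:=m_1b^{j-1}$ constraints.
For large $d$ we have $m_j\ge30k^2$.

Lemma~\ref{lem:map} gives $\log(1/\delta_j)=4m_j/b$ and $\sum_{l<j}\log D_l\le2m_j/b$.
Hence
\begin{equation}\label{eq:surplus}
\delta_j\prod_{l<j}D_l\le e^{-2m_j/b}.
\end{equation}
As $m_j/b=\Omega((\log d)^{0.55})$, condition~\eqref{eq:scales} holds with $\Lambda=e^{\sqrt{\log d}}$.
So the vector $X$ of~\eqref{eq:X} is sub-exponential with this range.
Its dimension $d_0$ tends to infinity with $d$, and $\log d_0\le m_J\le2(\log d)^{0.95}$.

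\emph{A direction that seems heavy.}
Let $z=(z_1,\ldots,z_J)$ list an assignment for each level, and let $\pE$ be the tensor product of the $J$ functionals in~\eqref{eq:pe}.
A tensor product of positive semidefinite forms is positive semidefinite.
Therefore~\eqref{eq:pe} holds for every $f$ that has degree at most $c_0m_j$ in each $z_j$.

At level $j$, let $a_i$ be the restriction of $z_j$ to constraint $i$ if it satisfies that constraint, and a fixed element of $A_i$ otherwise.
This defines $u_j$, $\ell_j$, and $v(z):=\bigotimes_ju_ju_j^{\top}$, which is a unit vector for every $z$.
Each entry of $v(z)$ depends on at most $12m_j/k^2\le c_0m_j/K$ variables of level $j$.
So $\pE\,\sigma(v(z))\ge0$ for every sum of squares $\sigma$ of degree at most $K$.
Define
\[
F(x):=\pE\ip{v(z)}x^4 .
\]
We claim that $\E F(X)\ge2^J$.

Averaging over $s$ shows that $\E\ip vX^4-\E\ip v{X_0}^4$ is a sum of squares of degree $4$ in $v$.
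It therefore suffices to bound $\E F(X_0)$.

Consider an entry $u_j(y)u_j(y')$ at a disagreeing pair.
It vanishes whenever $z_j$ satisfies all the constraints answered by $y$ or $y'$, because a nonzero value would make all their answers restrictions of $z_j$.
Splitting according to the first of these constraints to be violated, we can write the entry as a sum of terms $f\cdot\mathbf 1\{\text{constraint $i$ is violated}\}$.
Each $f$ depends only on the variables of those constraints, at most $12m_j/k^2$ in number.

Now $W_j(u_ju_j^{\top})$ differs from $\ell_j\ell_j^{\top}$ by linear combinations of such entries.
Hence $\E\ip{v(z)}{X_0}^4-\E\,\Xi^4$ is a sum of terms that each contain one.
Each term is a violation indicator times a polynomial of degree at most $48m_j/k^2\le c_0m_j$ in every $z_j$, so $\pE$ annihilates it.
By Lemma~\ref{lem:heavy}, $\E\,\Xi^4$ is at least $2^J$ and does not depend on $z$.
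This proves the claim.

\emph{Nearby distributions.}
For all $x$ and $\mu$,
\begin{equation}\label{eq:F}
0\le F(x)\le\|x\|^4
\qquad\text{and}\qquad
F(x-\mu)+F(-x-\mu)\ge2F(x).
\end{equation}
The upper bound holds because $\|x\|^2\|v\|^2-\ip vx^2$ is a sum of squares, and hence so is $\|x\|^4\|v\|^4-\ip vx^4$.
The last inequality follows from $(t-t')^4+(t+t')^4=2t^4+12t^2t'^2+2t'^4$.

Let $\bar X$ consist of $d_0^5$ independent copies of $X$, followed by enough independent signs to reach dimension $d$.
It is symmetric, has covariance $I$, and inherits~\eqref{eq:mgf}.
Let $\bar F$ be the average of $F$ over the $d_0^5$ blocks.
By~\eqref{eq:F} and~\eqref{eq:mgf}, the variance of $F(X)$ is at most $\E\|X\|^8=O(d_0^4)$.
Chebyshev's inequality then gives $\bar F(\bar X)\ge2^{J-1}$ with probability at least $0.9$.
By symmetry and~\eqref{eq:F}, for every $\mu\in\RR^d$,
\[
\Pr\big[\bar F(\bar X-\mu)\ge2^{J-1}\big]\ge0.45 .
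\]

Suppose $X'$ is within total-variation distance $1/3$ of $\bar X$, has mean $\mu$, and has a degree-$K$ certificate for $R$.
Substitute into the certificate the unit vector that equals $v(z)$ in one block and $0$ elsewhere.
Applying $\pE$ and averaging over the blocks,
\[
R\ge\E\bar F(X'-\mu)\ge(0.45-\tfrac13)\,2^{J-1}\ge2^J/20 .
\qedhere
\]
\end{proof}

We turn to arbitrary algorithms and to the radii that motivated the question.
Fix a small $\beta$, and consider an algorithm that draws samples and outputs a ball.
Call it \emph{valid} if the ball contains the mean of $P$ with probability at least $0.9$ whenever $P$ has covariance at most $2I$ and the samples come from $(1-\alpha)P+\alpha P'$ with $\alpha\le\beta$.
A valid algorithm cannot take light tails on trust, but it may report a small radius when it sees them.

For comparison, we recall what can be achieved, using the notion of resilience from~\cite{SCV18}.
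Take a large constant times $d/\beta^2$ samples and center the ball at their average.
Let the radius be $\beta$ plus the largest shift of that average caused by deleting at most a $2\beta$ fraction of the samples.
This is valid, since deleting the corrupt samples is, with high probability, one such deletion.

On uncorrupted sub-exponential data, a union bound over the deleted set and a net of directions shows that this radius is $O(\beta\log(1/\beta))$.
By H\"older's inequality it is also $O(\beta+R^{1/4}\beta^{3/4})$ for any bound $R$ on the sample's centered fourth moments.
Hence, with polynomially many samples, the certificates of~\cite{DHPT25,Sto26} give efficient valid algorithms that report radius $O(\beta^{3/4})$ on uncorrupted subgaussian and isotropic log-concave data.

By ETH we mean that no randomized algorithm decides satisfiability of $3$-CNF formulas with $n$ clauses in time $2^{o(n)}$~\cite{IPZ01}.
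We use Dinur's PCP theorem~\cite{Din07}.
For an absolute constant $\gamma>0$, it converts such a formula in polynomial time into one with $m$ clauses, where $n\le m\le n(\log n)^{O(1)}$.
The new formula is satisfiable if the original is, and $\gamma$-unsatisfiable otherwise.

\begin{Theorem}\label{thm:eth}
Assume ETH.
\begin{enumerate}
\item[(a)] Let $R$ be any constant. Given samples of a mean-zero $X\in\RR^d$ with covariance $I$, no polynomial-time algorithm distinguishes, with success probability $2/3$, between $X$ being sub-exponential and $X$ having $\E\ip vX^4\ge R$ for some unit $v$.
\item[(b)] Let $\epsilon>0$, and let $\beta>0$ be any sufficiently small constant. No valid polynomial-time algorithm reports a radius of at most $\beta^{1/2+\epsilon}$, with probability at least $1/2$, on every uncorrupted sub-exponential distribution with covariance $I$.
\end{enumerate}
Both statements remain true for range $e^{\sqrt{\log d}}$, and for running time $d^{(\log d)^\theta}$, where $\theta>0$ depends only on $R$, or on $\epsilon$ and $\beta$.
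\end{Theorem}
\begin{proof}
Let $J$ be a constant, chosen below, and let $\theta:=5^{-J}/2$.
Given a formula with $n$ clauses, apply the PCP theorem and use the resulting system at all $J$ levels, with
\[
k_J:=\lfloor m^\theta\rfloor,\qquad k_{j-1}:=k_j^5 .
\]
Then $k_j\le m^{1/10}$.
So for large $m$ we have $k_j\ge20$ and $m\ge30k_j^2$, and every $\tau_j$ tends to $0$.

The vector $X$ of~\eqref{eq:X} has dimension $d$ with $\log d\le2Jm/k_J=O(m^{1-\theta})$.
Running an algorithm with time $d^{(\log d)^\theta}$ on samples of $X$, and generating those samples, takes time $\exp(O(m^{1-\theta^2}))=2^{o(n)}$.
It remains to show that an algorithm as in (a) or (b) would decide the formula.

Suppose the formula is unsatisfiable.
By Lemma~\ref{lem:map},
\[
\log\frac1{\delta_j}-\sum_{l<j}\log D_l\ \ge\ \frac{\gamma^2m}{(6k_j)^4}-\frac{Jm}{k_j^5}\ =\ \Omega(m^{0.6}).
\]
Since $\sqrt{\log d}\le\sqrt m$, Lemma~\ref{lem:tails} shows that $X$ is sub-exponential with range $e^{\sqrt{\log d}}$.

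Suppose the formula is satisfiable.
Lemma~\ref{lem:heavy} gives a unit $v$ with $\ip vX=\Xi+\ip v{Bs}$.
The two terms are independent and centered, so $\E\ip vX^4\ge2^J$.
Choosing $2^J\ge R$ proves (a).

For (b) we may assume $\epsilon<1/2$.
Let $G=\xi_0\xi_1\cdots\xi_J$ be a product of independent standard Gaussians.
By the Berry--Esseen theorem and Lemma~\ref{lem:map}(c), each factor of $\Xi$ tends to a standard Gaussian as $m\to\infty$.
The variance of $\ip v{Bs}$ is $1-\prod_j\|\ell_j\|^4$, which tends to $0$.
Thus $\ip vX$ tends to $G$ in distribution, uniformly over satisfiable formulas.

We choose $J$ so that $G$ is large on an event of probability about $\beta$.
Under the probability measure with density $G^2$, the variables $\log|\xi_j|$ are independent and identically distributed.
Their mean is $\kappa:=\E[\xi_0^2\log|\xi_0|]$, which is positive by the strict convexity of $t\log t$.
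Write $\lambda:=\kappa(J+1)$.
By the law of large numbers, for large $J$ at least half of $\E G^2=1$ comes from $e^{(1-\epsilon/2)\lambda}\le|G|\le e^{(1+\epsilon/2)\lambda}$.
By symmetry,
\[
\Pr\big[G\ge e^{(1-\epsilon/2)\lambda}\big]\ge\tfrac14e^{-(2+\epsilon)\lambda}.
\]
Let $J$ be the largest integer for which the right side is at least $2\beta$.
It grows as $\beta\to0$, and $e^{(1-\epsilon/2)\lambda}=\Omega(\beta^{-1/2+\epsilon/2})$, which exceeds $6\beta^{-1/2+\epsilon}$ for small $\beta$.
Hence for large $m$,
\[
\Pr\big[\ip vX\ge3\beta^{-1/2+\epsilon}\big]\ge\beta .
\]

Let $P'$ be the law of $X$ conditioned on this event.
The law of $X$ then equals $(1-\beta)P+\beta P'$ for a distribution $P$.
This $P$ has covariance at most $I/(1-\beta)\preceq2I$, and since $\E X=0$, its mean has norm at least $3\beta^{1/2+\epsilon}$.

The samples therefore have two explanations: they are uncorrupted with mean $0$, or they are corrupted samples of $P$.
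A valid ball contains both means with probability at least $0.8$.
So its radius is at most $\beta^{1/2+\epsilon}$ with probability at most $0.2$.
For an unsatisfiable formula that probability would be at least $1/2$, and a constant number of repetitions decides the formula.
\end{proof}

\section{Extensions and limitations}\label{sec:limitations}

At any fixed degree, certificates fail even for tails somewhat lighter than exponential.
In~\eqref{eq:prod}, the cap $D_j$ may be replaced by $\delta_jD_j$, since $g_j^{\top}Mg_j\le\|M\|_{\op}D_j$.
With the scales of Theorem~\ref{thm:sos}, inequality~\eqref{eq:surplus} then bounds the product by $2$ or, for some $j$, by $\min\{q,D_j\}D_j^{-1/b}\le q^{1-1/b}$.
The $L^q$ norms of the marginals of $X$ are thus $O(q^{1-1/(2b)})$, where $b=O(K^2)$.
We do not know whether, for each exponent $1<\eta<2$, tails of the form $e^{-t^\eta}$ guarantee dimension-free certificates of some degree depending on $\eta$.

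Theorem~\ref{thm:sos} rules out dimension-free bounds, but the loss it establishes is only a power of $\log d$.
It remains possible that every sub-exponential distribution has a constant-degree certificate with polylogarithmic loss.
Such certificates would still be useful when $\beta$ is small in terms of the dimension, a regime that Theorem~\ref{thm:eth} does not address.

Finally, both theorems concern certification.
They do not exclude an efficient estimator that is promised sub-exponential data, beats the $\sqrt\beta$ rate, and offers no guarantee when the promise fails.
In our satisfiable instances we make no claim that removing a few outliers leaves a sub-exponential distribution, and a hardness proof for point estimation would need that.
Whether such an estimator exists for unknown covariance remains open.
Theorem~\ref{thm:sos} shows that it cannot work by finding a large part of the distribution with constant-degree, dimension-free moment certificates.

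\begin{thebibliography}{BBHKSZ12}

\bibitem[ABDFS09]{ABDFS09}
S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor.
The power of unentanglement.
\emph{Theory of Computing}, 5, 2009.

\bibitem[AIM14]{AIM14}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz.
AM with multiple Merlins.
In \emph{CCC}, 2014.

\bibitem[BBHKSZ12]{BBHKSZ12}
B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou.
Hypercontractivity, sum-of-squares proofs, and their applications.
In \emph{STOC}, 2012.

\bibitem[CD10]{CD10}
J.~Chen and A.~Drucker.
Short multi-prover quantum proofs for SAT without entangled measurements.
arXiv:1011.0716, 2010.

\bibitem[DGKL26]{DGKL26}
I.~Diakonikolas, C.~Gao, D.~M. Kane, and Y.~Luo.
Adaptive robust confidence sets in high dimensions.
arXiv:2610.15723, 2026.

\bibitem[DHPT25]{DHPT25}
I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel.
SoS certifiability of subgaussian distributions and its algorithmic applications.
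In \emph{STOC}, 2025.

\bibitem[Din07]{Din07}
I.~Dinur.
The PCP theorem by gap amplification.
\emph{Journal of the ACM}, 54(3), 2007.

\bibitem[Gri01]{Gri01}
D.~Grigoriev.
Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.
\emph{Theoretical Computer Science}, 259, 2001.

\bibitem[HL18]{HL18}
S.~B. Hopkins and J.~Li.
Mixture models, robustness, and sum of squares proofs.
In \emph{STOC}, 2018.

\bibitem[HL19]{HL19}
S.~B. Hopkins and J.~Li.
How hard is robust mean estimation?
In \emph{COLT}, 2019.

\bibitem[HNW19]{HNW19}
A.~Harrow, A.~Natarajan, and X.~Wu.
Limitations of semidefinite programs for separable states and entangled games.
\emph{Communications in Mathematical Physics}, 366, 2019.

\bibitem[HT26]{HT26}
S.~B. Hopkins and S.~Tiegel.
Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications.
arXiv:2605.25303, 2026.

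\bibitem[Hub64]{Hub64}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63, 2001.

\bibitem[JOR22]{JOR22}
A.~Jain, A.~Orlitsky, and V.~Ravindrakumar.
Robust estimation algorithms don't need to know the corruption level.
arXiv preprint, 2022.

\bibitem[KSS18]{KSS18}
P.~K. Kothari, J.~Steinhardt, and D.~Steurer.
Robust moment estimation and improved clustering via sum of squares.
In \emph{STOC}, 2018.

\bibitem[Lep90]{Lep90}
O.~V. Lepski.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and its Applications}, 35, 1990.

\bibitem[Man17]{Man17}
P.~Manurangsi.
Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph.
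In \emph{STOC}, 2017.

\bibitem[Sch08]{Sch08}
G.~Schoenebeck.
Linear level Lasserre lower bounds for certain $k$-CSPs.
In \emph{FOCS}, 2008.

\bibitem[SCV18]{SCV18}
J.~Steinhardt, M.~Charikar, and G.~Valiant.
Resilience: A criterion for learning in the presence of arbitrary outliers.
In \emph{ITCS}, 2018.

\bibitem[Sto26]{Sto26}
A.~Storozhenko.
On the SoS certifiability of log-concave distributions.
arXiv:2609.30105, 2026.

\end{thebibliography}

\end{document}
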